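# A Short Convergence Proof for the PC²PM Algorithm for Convex Quadratically Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Liu introduced PC²PM, a distributed predictor-corrector algorithm with an explicit adaptive step size for convex quadratically constrained quadratic programs (QCQPs). Their main theorem states that its iterates converge to a saddle point from any starting point. We give a short, self-contained proof of this theorem. The algorithm is the extragradient method applied to the Lagrangian. Since the Lagrangian is a cubic polynomial, its gradient increment over a step is given exactly by its Hessian at the midpoint. One bound on this matrix replaces the twelve cross-term estimates of the original proof. The bound uses only seven of the eight conditions on the step size, and the unused one supplies the strict inequality needed to cover the whole parameter range.

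**Keywords:** Convex QCQP · Extragradient method · Adaptive step size · Global convergence

## 1 Introduction

The subject of this note is the convex QCQP

$$
\begin{aligned}
\underset{x\in\mathbb X,\ u\in\mathbb R^{n_2}}{\text{minimize}}\quad & g_0(x,u)\\
\text{subject to}\quad & g_i(x,u)\le 0,\quad i=1,\dots,m_1, &&(\lambda_i)\\
& Ax+Bu=b, &&(\gamma)
\end{aligned}\tag{1}
$$

where $g_i(x,u)=\frac12x^TP_ix+q_i^Tx+c_i^Tu+r_i$, each $P_i$ is symmetric positive semidefinite, $b\in\mathbb R^{m_2}$, and $\mathbb X\subseteq\mathbb R^{n_1}$ is closed and convex. Large instances occur, for example, in multiple kernel learning [7]. For such instances Chen and Liu [3] developed PC²PM from the predictor corrector proximal multiplier method of Chen and Teboulle [2]. It needs neither matrix factorizations nor a line search, and it updates all coordinates in parallel when $\mathbb X$ is a box.

The only proof of its convergence known to us is the original one. That proof derives separate primal and dual distance estimates from three lemmas. It then bounds twelve cross terms one at a time, each with a case distinction.

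A second relevant line of work starts with Korpelevich's extragradient method [6]. Her analysis assumes a globally Lipschitz gradient, which the Lagrangian of a QCQP generally lacks; see the discussion in [1]. Khobotov [5] replaced this assumption by a local inequality enforced through backtracking, and Sun [11] treated saddle points of convex programs under continuity alone. More recently, Shen and Kılınç-Karzan [10] obtained last-iterate rates with backtracking, and Greenberg and Loizou [4] enforced the local inequality by explicit steps for $(L_0,L_1)$-Lipschitz operators. These results concern other step-size rules, so they do not by themselves give the theorem of [3].

We connect the two lines of work through three observations.

1. PC²PM is exactly the extragradient method, so its four blocks of variables can be handled as one vector.
2. Its step-size rule bounds the Hessian of the Lagrangian midway between the iterate and the predictor. This gives Khobotov's inequality with no case distinctions.
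3. One of the eight conditions in the rule is not needed for this bound, so the constant in the inequality is always less than 1.

These observations are our contribution. The rest is the classical argument of [5, 6], with the gap term retained as in Nemirovski [8], and we write it out in full.

Section 2 describes the algorithm, Section 3 establishes convergence, and Section 4 concludes. Appendix A matches our statement of the step-size rule with the formulas of [3]. Appendix B contains the classical part of the proof.

## 2 Algorithm Description

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Extragradient Method

Let $\Pi$ be the projection onto a nonempty closed convex set $Z$, and let $F$ be a vector field. The extragradient method computes a predictor and then a corrector:

$$
w^{k+1}=\Pi\big(z^k-\rho^{k+1}F(z^k)\big),\qquad
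z^{k+1}=\Pi\big(z^k-\rho^{k+1}F(w^{k+1})\big).\tag{2}
$$

We use two elementary properties of projections. They are nonexpansive, and $p=\Pi(z-d)$ satisfies the optimality condition

$$
2\langle d,p-\zeta\rangle\le 2\langle z-p,p-\zeta\rangle
=\|z-\zeta\|^2-\|z-p\|^2-\|p-\zeta\|^2\qquad\forall\zeta\in Z.\tag{3}
$$

### 2.2 PC²PM as an Extragradient Method

Put $z=(x,u,\lambda,\gamma)$ and $Z=\mathbb X\times\mathbb R^{n_2}\times\mathbb R_+^{m_1}\times\mathbb R^{m_2}$. The Lagrangian of (1) is

$$
\mathcal L(z)=g_0(x,u)+\sum_{i=1}^{m_1}\lambda_ig_i(x,u)+\gamma^T(Ax+Bu-b).
$$

Define

$$
F(z)=\begin{pmatrix}\nabla_x\mathcal L\\ \nabla_u\mathcal L\\ -\nabla_\lambda\mathcal L\\ -\nabla_\gamma\mathcal L\end{pmatrix}
=\begin{pmatrix}
P_0x+q_0+\sum_i\lambda_i(P_ix+q_i)+A^T\gamma\\
c_0+\sum_i\lambda_ic_i+B^T\gamma\\
-\big(g_i(x,u)\big)_{i=1}^{m_1}\\
-(Ax+Bu-b)
\end{pmatrix}.
$$

The projection onto $Z$ acts separately on each factor. Read block by block, the first formula in (2) therefore consists of the four predictor updates of [3], whose outputs are denoted there by $(y^{k+1},v^{k+1},\mu^{k+1},\nu^{k+1})$. The second formula consists of the four corrector updates.

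To specify the step size, fix $M>0$, $\epsilon_0\in[0,1)$, and $\epsilon_1,\dots,\epsilon_8>0$ with $\sum_{s=1}^8\epsilon_s\le1-\epsilon_0$. Let $P$, $Q$ and $C$ be obtained by stacking vertically the $P_i$, the $q_i^T$ and the $c_i^T$, respectively, for $i=1,\dots,m_1$. Let $\pi_i=\|P_i\|_F$ if $P_i\ne0$, and $\pi_i=1$ otherwise. For $z\in Z$ and $t\ge0$, define continuous functions $\phi_s=\phi_s(z,t)$ by

$$
\begin{aligned}
\phi_1&=\|P_0\|_F, & \phi_2&=m_1\max_{1\le i\le m_1}\pi_i\big(\lambda_i+t|g_i(x,u)|\big),\\
\phi_3&=\|P\|_F\big(\|x\|+\tfrac t2\|\nabla_x\mathcal L(z)\|\big),\quad & \phi_4&=\|Q\|_F,\\
\phi_5&=\|P\|_F\|x\|, & \phi_6&=\|C\|_F,\\
\phi_7&=\|A\|_F, & \phi_8&=\|B\|_F.
\end{aligned}
$$

The rule of [3] is $\rho^{k+1}=\rho(z^k)$, where

$$
\rho(z)=\max\big\{t\in(0,\tau(z)]:\ t\,\phi_s(z,t)\le\epsilon_s\ \text{ for } s=1,\dots,8\big\}.\tag{4}
$$

The cap $\tau(z)$ collects the default values of the rule and is given in Appendix A. We need only that

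$$
\tau(z)\ge\tau_0:=\min\{M,\epsilon_1,\dots,\epsilon_8\}>0.
$$

The rule is defined on $Z$. If $z^0\notin Z$, we allow $\rho^1$ to be any positive number.

## 3 Convergence Analysis

The hypotheses are those of [3].

**Assumption 1.** Problem (1) has an optimal solution and satisfies Slater's constraint qualification: some feasible point with $x$ in the relative interior of $\mathbb X$ satisfies every non-affine inequality constraint strictly. (For polyhedral $\mathbb X$, it suffices that $x\in\mathbb X$.)

Write $z_p=(x,u)$ and $z_d=(\lambda,\gamma)$ for the primal and dual parts of $z$. By the Kuhn–Tucker theorem [9, Theorems 28.2 and 28.3], Assumption 1 gives a *saddle point*, that is, a point $z^*\in Z$ with

$$
\mathcal L(z_p^*,\zeta_d)\le\mathcal L(z^*)\le\mathcal L(\zeta_p,z_d^*)\qquad\forall\zeta\in Z.\tag{5}
$$

As in [3], this is the only use of the assumption.

**Definition 1.** For $w,\zeta\in Z$, the *gap* is $G(w,\zeta)=\mathcal L(w_p,\zeta_d)-\mathcal L(\zeta_p,w_d)$.

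Clearly $G(w,\zeta)=-G(\zeta,w)$. Moreover, $z^*\in Z$ is a saddle point if and only if $G(z^*,\zeta)\le0$ for all $\zeta\in Z$. To recover (5) from this condition, take $\zeta_p=z_p^*$ and then $\zeta_d=z_d^*$.

**Lemma 1 (Gradient Inequality).** *For all $w,\zeta\in Z$, we have $G(w,\zeta)\le\langle F(w),w-\zeta\rangle$.*

*Proof.* On $Z$, the Lagrangian is convex in the primal part and affine in the dual part. Hence

$$
\begin{aligned}
\mathcal L(w)-\mathcal L(\zeta_p,w_d)&\le\langle\nabla_p\mathcal L(w),w_p-\zeta_p\rangle,\\
\mathcal L(w_p,\zeta_d)-\mathcal L(w)&=\langle-\nabla_d\mathcal L(w),w_d-\zeta_d\rangle.
\end{aligned}
$$

The claim is the sum of these two lines. ∎

The next lemma is the main step.

**Lemma 2 (Midpoint Estimate).** *Let $z\in Z$, $\rho=\rho(z)$ and $w=\Pi(z-\rho F(z))$. Then*

$$
\rho\,\|F(w)-F(z)\|\le\theta\,\|w-z\|,\qquad\text{where }\theta:=1-\epsilon_5\in(0,1).
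$$

*Proof.* Let $\bar z=(\bar x,\bar u,\bar\lambda,\bar\gamma)=\frac12(z+w)$ and $H=\nabla^2\mathcal L(\bar z)$. Since $\mathcal L$ is a polynomial of degree at most three, its Hessian is an affine function, and

$$
\nabla\mathcal L(w)-\nabla\mathcal L(z)=\int_0^1\nabla^2\mathcal L\big(z+t(w-z)\big)(w-z)\,dt=H(w-z).
$$

The maps $F$ and $\nabla\mathcal L$ differ only in the signs of the dual components, so it suffices to show $\rho\|H\|\le\theta$.

Let $R$ be the matrix with rows $(P_i\bar x)^T$, $i=1,\dots,m_1$. Then $\|R\|_F=\|P\bar x\|\le\|P\|_F\|\bar x\|$, and

$$
H=\begin{pmatrix}
P_0+\sum_i\bar\lambda_iP_i&0&R^T+Q^T&A^T\\
0&0&C^T&B^T\\
R+Q&C&0&0\\
A&B&0&0
\end{pmatrix}.
$$

Pair each off-diagonal block $N$ with its transpose, and note that $\left\|\left(\begin{smallmatrix}0&N^T\\N&0\end{smallmatrix}\right)\right\|=\|N\|\le\|N\|_F$. As $\bar\lambda\ge0$, the triangle inequality gives

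$$
\|H\|\le\|P_0\|_F+\sum_{i=1}^{m_1}\bar\lambda_i\|P_i\|_F+\|P\|_F\|\bar x\|+\|Q\|_F+\|C\|_F+\|A\|_F+\|B\|_F.\tag{6}
$$

The projections onto $\mathbb R_+$ and $\mathbb X$ are nonexpansive and fix $\lambda_i$ and $x$. Therefore

$$
\bar\lambda_i\le\lambda_i+\tfrac\rho2|g_i(x,u)|,\qquad
\|\bar x\|\le\|x\|+\tfrac\rho2\|\nabla_x\mathcal L(z)\|.
$$

The seven terms in (6) are thus at most $\phi_1,\phi_2,\phi_3,\phi_4,\phi_6,\phi_7,\phi_8$, in that order, evaluated at $(z,\rho)$. By (4),

$$
\rho\|H\|\le\epsilon_1+\epsilon_2+\epsilon_3+\epsilon_4+\epsilon_6+\epsilon_7+\epsilon_8\le1-\epsilon_5.\qquad∎
$$

The two lemmas give one distance estimate for all the variables.

**Proposition 1.** *If $z^k\in Z$, then for every $\zeta\in Z$,*

$$
\|z^{k+1}-\zeta\|^2+(1-\theta^2)\|w^{k+1}-z^k\|^2+2\rho^{k+1}G(w^{k+1},\zeta)\le\|z^k-\zeta\|^2.\tag{7}
$$

*Proof.* See Appendix B.1. ∎

**Theorem 1 (Global Convergence; Chen and Liu [3, Theorem 1]).** *Let Assumption 1 hold. For every $z^0\in\mathbb R^{n_1}\times\mathbb R^{n_2}\times\mathbb R^{m_1}\times\mathbb R^{m_2}$, the sequence $z^k=(x^k,u^k,\lambda^k,\gamma^k)$ generated by (2) with the step sizes (4) converges to a saddle point of (1).*

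*Proof.* See Appendix B.2. ∎

Besides being shorter, the argument settles three points in the original proof.

- The theorem allows $\epsilon_0=0$, but the decrease term from which [3] draws its conclusion carries the factor $\epsilon_0$. Our factor $1-\theta^2$ is always positive.
- The passage to the limit needs step sizes bounded away from zero. This is left implicit in [3] and is proved in Appendix B.2.
- The same passage in [3] uses a triangle inequality for squared norms, which fails in general. Here (3) takes its place.

**Remark.** Chen and Liu leave the convergence rate open. Nemirovski's averaging argument [8] now gives an ergodic rate. Let $\hat w^N$ be the average of $w^2,\dots,w^{N+1}$ with weights proportional to $\rho^2,\dots,\rho^{N+1}$. Let $\underline\rho>0$ be the lower bound on the step sizes from Appendix B.2. Summing (7) over $k=1,\dots,N$ and using the convexity of $G(\cdot,\zeta)$ yields

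$$
G(\hat w^N,\zeta)\le\frac{\|z^1-\zeta\|^2}{2\underline\rho N}\qquad\forall\zeta\in Z.
$$

## 4 Conclusion and Future Works

PC²PM is an extragradient method whose step size, multiplied by the norm of the midpoint Hessian, stays uniformly below 1. This fact accounts for its convergence. The proof also shows that the condition $s=5$ can be deleted from (4), with the parameters left unchanged.

The same proof applies if $\epsilon_1,\dots,\epsilon_8$ vary with $k$, provided that they sum to at most 1 and stay bounded away from zero. We have not shown that the reweighting heuristic of [3, Section 4.2] keeps them bounded away from zero. That heuristic lies outside the statement of the theorem, and its analysis is a natural next question.

## Appendix A. The Step-size Rule in Closed Form

For $\alpha,\beta\ge0$, not both zero, and $\delta>0$, let $\operatorname{root}(\alpha,\beta,\delta)$ be the positive solution of $\alpha t^2+\beta t=\delta$. Chen and Liu [3, Appendix A] take the step size $\min\{\rho_1,\dots,\rho_8\}$, with the following candidates.

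- For $s\in\{1,4,5,6,7,8\}$, the function $\phi_s$ does not depend on $t$, and $\rho_s=\epsilon_s/\phi_s$. If $\phi_s=0$, the default value $\epsilon_s$ is used.
- The candidate $\rho_2$ is the minimum over $i=1,\dots,m_1$ of $\operatorname{root}\big(|g_i(x,u)|,\ \lambda_i,\ \epsilon_2/(m_1\pi_i)\big)$. If $g_i(x,u)=\lambda_i=0$, the default value $M$ replaces the $i$-th root.
- The candidate $\rho_3$ is the minimum of $2\epsilon_3$ and $\operatorname{root}\big(\|\nabla_x\mathcal L(z)\|,\ 2\|x\|,\ 2\epsilon_3/\|P\|_F\big)$. The root is omitted if its first two arguments vanish.

For each $s$, a number $t>0$ satisfies $t\phi_s(z,t)\le\epsilon_s$ exactly when it is at most every quotient or root occurring in $\rho_s$. The rule is therefore (4), with $\tau(z)$ the smallest of $2\epsilon_3$ and the default values in use at $z$. In particular, $\tau(z)\ge\tau_0$.

The closed forms presuppose $P\ne0$, as does [3], whereas (4) and our proof do not. The matrix $C$ has one row per inequality constraint; the row count $m_2$ printed in [3] should read $m_1$.

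## Appendix B. Proofs in Section 3

### B.1 Proof of Proposition 1

Write $z,w,z^+,\rho$ for $z^k,w^{k+1},z^{k+1},\rho^{k+1}$. Then

$$
\begin{aligned}
2\rho\langle F(w),z^+-\zeta\rangle&\le\|z-\zeta\|^2-\|z-z^+\|^2-\|z^+-\zeta\|^2,\\
2\rho\langle F(z),w-z^+\rangle&\le\|z-z^+\|^2-\|z-w\|^2-\|w-z^+\|^2,\\
2\rho\langle F(w)-F(z),w-z^+\rangle&\le\theta^2\|z-w\|^2+\|w-z^+\|^2.
\end{aligned}
$$

The first two lines are (3) for the corrector and the predictor. The third follows from Lemma 2 and $2\langle a,a'\rangle\le\|a\|^2+\|a'\|^2$. The left-hand sides add up to $2\rho\langle F(w),w-\zeta\rangle$, which is at least $2\rho\,G(w,\zeta)$ by Lemma 1. Summing the three lines therefore gives (7). ∎

### B.2 Proof of Theorem 1

Whatever $z^0$ is, (2) gives $z^k\in Z$ for $k\ge1$. We consider only such $k$.

Let $z^*$ be any saddle point. Then $G(w^{k+1},z^*)\ge0$, so (7) shows that $\|z^k-z^*\|$ is nonincreasing and that $\sum_k\|w^{k+1}-z^k\|^2<\infty$. Hence $\{z^k\}$ is bounded and $w^{k+1}-z^k\to0$.

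By continuity, there is $K\ge1$ with $\phi_s(z^k,t)\le K$ for all $s$, all $k$, and all $t\in[0,\tau_0]$. The number $\underline\rho=\tau_0/K$ then satisfies every constraint in (4), so $\rho^{k+1}\ge\underline\rho$.

Choose a subsequence along which $z^k$, and hence $w^{k+1}$, tends to some $z^\infty\in Z$. For each $\zeta\in Z$, the inequality in (3), applied to the predictor, gives

$$
\langle F(z^k),w^{k+1}-\zeta\rangle\le\frac{1}{\underline\rho}\,\|z^k-w^{k+1}\|\,\|w^{k+1}-\zeta\|.
$$

Passing to the limit along the subsequence and using Lemma 1, we obtain

$$
G(z^\infty,\zeta)\le\langle F(z^\infty),z^\infty-\zeta\rangle\le0.
$$

Thus $z^\infty$ is a saddle point, and we may take $z^*=z^\infty$ above. The sequence $\|z^k-z^\infty\|$ is then nonincreasing and has a subsequence tending to zero. Therefore $z^k\to z^\infty$. ∎
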